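# Extragradient methods without a Minty solution: coordinatewise distortions of monotone operators on boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on a box in $\mathbb R^N$ or $L^2$. The cost operator is obtained from a monotone Lipschitz operator by passing each coordinate through a nondecreasing Lipschitz function with a single zero. Such a problem may have no Minty solution, even locally and after any constant change of metric. We prove that, on a bounded box, the methods of Korpelevich and Popov still drive the residual of the last iterate to zero and have only solutions as weak cluster points. The step-size ranges are the classical ones, measured against the product of the two Lipschitz constants. If the distortions grow at least linearly away from their zeros, the residual is $O(n^{-1/2})$ with a dimension-free constant. Under an additional error bound, the iterates converge linearly. We also prove that the double inertial subgradient extragradient method converges linearly in any real Hilbert space whenever the projected flow of a Lipschitz operator is globally exponentially stable, provided that the steps are small and bounded away from zero. This covers linearly growing distortions of strongly monotone operators.

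**Keywords:** Variational inequality, Non-monotone mapping, Minty condition, Extragradient method, Double inertia, Last-iterate convergence.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C33.

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be continuous. The variational inequality asks for $x\in C$ with
$$\langle Fx,y-x\rangle\ge0\quad\text{for all }y\in C.$$
We write $VI(C,F)$ for its solution set. A *Minty solution* is a point $p\in C$ with $\langle Fy,y-p\rangle\ge0$ for all $y\in C$. Every Minty solution belongs to $VI(C,F)$, and the converse holds when $F$ is monotone.

The basic explicit methods for monotone problems are those of Korpelevich [2] and Popov [3]. Censor, Gibali and Reich [4] replaced one projection by a projection onto a half-space. Yao, Iyiola and Shehu [5] added two inertial steps.

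Much later work keeps the Minty solution and drops monotonicity [6, 7, 8, 9]. Singh and Chandok [1] combine double inertia with a projection and contraction step. They prove weak convergence for non-monotone operators, assuming a Minty solution, a finite solution set and two weak continuity conditions. The Minty solution is essential to their argument, since progress is measured by the distance to it.

Two other relaxations of monotonicity are well developed. The weak Minty condition allows $\langle Fy,y-p\rangle\ge-\varrho\|Fy\|^2$ at a solution $p$. The guarantees in [10, 11] require $\varrho\operatorname{Lip}(F)<1$ or a stronger inequality. The theory in [12] asks for monotonicity in a fixed non-Euclidean norm.

For monotone operators, the residual of the last extragradient iterate is $O(n^{-1/2})$. This order is optimal for the method [13]. The upper bound for Lipschitz operators is due to Gorbunov, Loizou and Gidel [14] without constraints and to Cai, Oikonomou and Zheng [15] with constraints. The latter paper also treats Popov's method. These proofs show that a residual-type quantity is nonincreasing, and they obtain its decay from the distance to a Minty solution. Linear convergence under an error bound is due to Tseng [16].

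## 2 Motivation

The three test problems in [1] are all presented there as monotone. It is natural to ask which non-monotone problems these methods solve when no Minty solution is available.

Consider the following change to a monotone model. A firm limits its reaction to marginal profit, a traveller values time nonlinearly, or a sensor responds nonlinearly to light. In each case a monotone operator $A$ is replaced by
$$(Fx)_i=g_i\big((Ax)_i\big),\qquad\text{or more generally}\qquad (Fx)_i=h_i\big(x_i,(Ax)_i\big),\tag{2.1}$$
with nondecreasing scalar functions. Coordinatewise gradient clipping has the same form. Section 5.1 shows that a single kink can destroy the Minty condition in every constant metric. It can also make $\varrho\operatorname{Lip}(F)$ arbitrarily large.

We show that convergence survives this change on boxes. The algorithms evaluate only $F$ and never need the decomposition (2.1). Under the assumptions of Section 4, we prove the following.

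1. On a bounded box, the methods of Korpelevich and Popov have vanishing residual, and their weak cluster points are solutions. Under a linear growth condition, they keep the last-iterate rate $O(n^{-1/2})$ (Theorem 4.1).
2. Under linear growth and an error bound, both methods converge linearly on any box, even if the solution is not unique (Theorem 4.2).
3. For the algorithm of [1] with small steps, exponential stability of the projected flow replaces the Minty and weak continuity assumptions (Theorem 4.3). This applies to (2.1) when $A$ is strongly monotone and linear growth holds (Theorem 4.4).

The closest earlier work known to us is that of Laude and Patrinos [17]. They study the implicit proximal point method for a monotone operator composed with the gradient of a chosen convex function. They measure progress in the space of operator values, as we do. Our methods are explicit, and the distortion may be unknown and may depend on $x_i$.

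Our energy is a Lur'e–Persidskii integral [18], used as a storage function in the sense of Fox and Shamma [19]. Without distortion it reduces to half the squared tangent residual of [15]. Passing from stability of a projected flow to an iteration goes back to Dupuis and Nagurney [20], and our comparison estimate is in the spirit of Kobayashi [21].

Section 3 collects standard facts. Section 4 contains the algorithms and the proofs. Section 5 gives examples and applications.

## 3 Preliminaries

We write $P_C$ for the metric projection and $N_C$ for the normal cone. Thus $\nu\in N_C(x)$ exactly when $P_C(x+\nu)=x$. The *residual* of $x\in C$ is
$$\rho(x)=\operatorname{dist}\big(0,Fx+N_C(x)\big).$$
It vanishes exactly on $VI(C,F)$.

**Lemma 3.1.** Let $\varphi:\mathbb R\to\mathbb R$ be convex with $\Lambda$-Lipschitz derivative, and let $\varphi'(s_0)=0$. Then
$$\frac{\varphi'(s)^2}{2\Lambda}\le\varphi(s)-\varphi(s_0)\le\frac\Lambda2(s-s_0)^2 .$$

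**Lemma 3.2** ([22]). Let $B:H\to H$ be monotone and Lipschitz. Then $VI(C,B)$ equals the set of Minty solutions for $B$, so it is closed and convex. It is a singleton if $B$ is strongly monotone.

**Lemma 3.3** ([23]). Let $C\subset\mathbb R^N$ be polyhedral, let $B$ be affine, and let $VI(C,B)\neq\emptyset$. There are $\gamma_0,\epsilon_0>0$ such that $\operatorname{dist}(x,VI(C,B))\le\gamma_0\|b\|$ whenever $b\in Bx+N_C(x)$ and $\|b\|\le\epsilon_0$.

**Lemma 3.4** ([24, 25]). Let $F$ be $L_F$-Lipschitz and let $z_0\in C$. There is a unique locally Lipschitz curve $z:[0,\infty)\to C$ with $z(0)=z_0$ and
$$-\dot z\in Fz+N_C(z)\quad\text{a.e.}\tag{3.1}$$
Moreover, $z(t)=\lim_{n\to\infty}\big(I+\tfrac tn(F+N_C)\big)^{-n}z_0$.

We call (3.1) the *projected flow*. For almost every $t$, the function $\tau\mapsto\langle\dot z(t)+Fz(t),z(\tau)-z(t)\rangle$ has a minimum at $\tau=t$. Hence
$$\|\dot z\|^2=-\langle Fz,\dot z\rangle\quad\text{a.e.}\tag{3.2}$$
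For $p\in VI(C,F)$ put $g_p(z)=\langle Fp,z-p\rangle$, which is nonnegative on $C$. Write $Fz=Fp+(Fz-Fp)$ in (3.1) and (3.2). This gives
$$\frac12\frac d{dt}\|z-p\|^2+g_p(z)\le L_F\|z-p\|^2,\qquad \|\dot z\|^2+2\frac d{dt}g_p(z)\le L_F^2\|z-p\|^2.\tag{3.3}$$

**Definition 3.1.** The projected flow is *globally exponentially stable* at $p\in VI(C,F)$ if there are $M_0,\gamma_1>0$ such that every trajectory satisfies
$$\|z(t)-p\|\le M_0e^{-\gamma_1t}\|z(0)-p\|.$$

## 4 Main Results

We use the following assumptions.

- **(A1)** $H=L^2(\Omega)$ for a $\sigma$-finite measure space $\Omega$, and $C=\{x\in H:l\le x\le r\}\ne\emptyset$. Here $l<r$ are measurable and may take infinite values.
- **(A2)** $A:H\to H$ is monotone and $L$-Lipschitz, and $(Fx)_i=h_i(x_i,(Ax)_i)$ for $i\in\Omega$.
- **(A3)** The functions $h_i:\mathbb R^2\to\mathbb R$ depend measurably on $i$ and satisfy $h_i(0,0)=0$. Each $h_i(t,\cdot)$ has at most one zero. There are $\Lambda>0$ and $K\ge0$ such that, for all $\tau\ge0$,
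$$0\le h_i(t,s+\tau)-h_i(t,s)\le\Lambda\tau,\qquad h_i(t,s)\le h_i(t+\tau,s)\le h_i(t,s+K\tau).$$

Counting measure gives $\mathbb R^N$ and $\ell^2$. Pointwise statements are understood almost everywhere. The case $K=0$ is the first formula in (2.1), and it allows $g_i$ to be constant on intervals away from its zero. Put
$$L_F=\Lambda(L+K).$$

The intermediate value theorem and (A3) give the following property:
$$\text{for all }t,t',s\text{ there is }s'\text{ between }s\text{ and }s-K(t'-t)\text{ with }h_i(t',s')=h_i(t,s).\tag{4.1}$$
It has three consequences.

- We have $|h_i(t,s)-h_i(t',s')|\le\Lambda(|s-s'|+K|t-t'|)$ for all arguments. So $F:H\to H$ is $L_F$-Lipschitz.
- The range of $h_i(t,\cdot)$ is an interval that does not depend on $t$.
- The function $h_i(t,\cdot)$ has exactly one zero $\zeta_i(t)$, and $\zeta_i$ is nonincreasing and $K$-Lipschitz with $\zeta_i(0)=0$.

The zero is measurable in $i$, because $\zeta_i(t)<s$ exactly when $h_i(t,s)>0$. Define
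$$(Bx)_i=(Ax)_i-\zeta_i(x_i).$$
Then $B$ is monotone and Lipschitz. Pointwise, $Fx$ and $Bx$ have the same sign and $|Fx|\le\Lambda|Bx|$. Some results also need the reverse inequality, which we call *linear growth*.

- **(A4)** There is $c\in(0,\Lambda]$ such that $|Fx|\ge c|Bx|$ pointwise for all $x\in C$. We put $\kappa=2\Lambda/c$.

This holds if every $h_i(t,\cdot)$ has slope at least $c$. On a bounded box in $\mathbb R^N$ with $K=0$, it holds whenever $\liminf_{s\to0}g_i(s)/s>0$ for each $i$. Clipping is an example.

The projection and the normal cone of a box act pointwise. For $x\in C$ and $f\in H$, define $[f]_x$ by setting $f_i$ to zero in two cases: where $x_i=l_i$ and $f_i>0$, and where $x_i=r_i$ and $f_i<0$. This is the element of least norm in $f+N_C(x)$. Therefore
$$\rho(x)=\|[Fx]_x\|,\qquad VI(C,F)=VI(C,B).\tag{4.2}$$

---

**Algorithm 4.1** (Korpelevich and Popov)

**Initialization:** Choose $x_0,y_{-1}\in C$ and $\lambda>0$, and put $q=\lambda L_F$. For version (K), require $q<1$ and put $\delta=(1-q^2)/4$. For version (P), require $q<1/2$ and put $\delta=(1-2q)/4$.

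**Step 1.** Compute $y_n=P_C(x_n-\lambda Fx_n)$ in version (K), or $y_n=P_C(x_n-\lambda Fy_{n-1})$ in version (P).

**Step 2.** Compute $x_{n+1}=P_C(x_n-\lambda Fy_n)$, increase $n$ by one, and return to Step 1.

---

We now define the energy. For $t\in[l_i,r_i]$ put
$$k_i(t,s)=[h_i(t,s)]_t,\qquad S_i(t,s)=\int_{\zeta_i(t)}^s k_i(t,\tau)\,d\tau,\qquad V(x)=\int_\Omega S_i\big(x_i,(Ax)_i\big).$$
The function $k_i(t,\cdot)$ is nondecreasing and $\Lambda$-Lipschitz. By Lemma 3.1 and monotonicity, $k_i^2/(2\Lambda)\le S_i\le|k_i|\,|s-\zeta_i(t)|$. Hence
$$\frac{\rho(x)^2}{2\Lambda}\le V(x)\le\|Bx\|\,\rho(x),\qquad\text{and}\qquad V(x)\le\frac{\rho(x)^2}{c}\ \text{ under (A4)}.\tag{4.3}$$

The next lemma is the central estimate. No solution appears in it.

**Lemma 4.1.** Assume (A1)–(A3). Let $x\in C$, $y\in H$ and $\lambda>0$. Put $x^+=P_C(x-\lambda Fy)$ and $\bar y=P_C(x-\lambda Fx)$. Then
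$$V(x^+)\le V(x)-\frac1\lambda\langle Ax^+-Ax,x^+-x\rangle+\frac{\lambda^2L_F^2\|x^+-y\|^2-\|x^+-\bar y\|^2}{2\Lambda\lambda^2}.$$

*Proof.* Fix $i$ and omit it from the notation. Let $a,b,a^+$ be the values of $Ax,Ay,Ax^+$ at $i$. Put $f=h(y,b)$ and $v=(x-x^+)/\lambda$. The number $v$ lies between $0$ and $f$. So for every $t$ we can choose $s_t$ with $h(t,s_t)=v$. Define
$$\Phi(t,s)=\int_{\zeta(t)}^sh(t,\tau)\,d\tau,\qquad m(t)=\min_s\{\Phi(t,s)-vs\}=\Phi(t,s_t)-vs_t .$$
Note that $S\le\Phi$. We prove three inequalities.

*First inequality.* Since $[v]_x=v$, we have $k(x,s_x)=v$ and $S(x,s_x)=\Phi(x,s_x)$. The numbers $\bar y$ and $x^+$ are the projections onto $[l,r]$ of $x-\lambda k(x,a)$ and $x-\lambda v$. Lemma 3.1 gives
$$S(x,a)-va\ge m(x)+\frac{(k(x,a)-v)^2}{2\Lambda}\ge m(x)+\frac{(x^+-\bar y)^2}{2\Lambda\lambda^2}.\tag{4.4}$$

*Second inequality.* If $v\ge0$, then
$$m(t)=\min_s\Big\{\int_{-\infty}^s\max\{h(t,\tau),0\}\,d\tau-vs\Big\}.$$
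Indeed, the convex function in braces has derivative zero and value $m(t)$ at $s_t$. Hence $m$ is nondecreasing, while $x^+\le x$. If $v\le0$, the same argument with $\int_s^\infty\max\{-h(t,\tau),0\}\,d\tau$ shows that $m$ is nonincreasing, while $x^+\ge x$. In both cases
$$m(x^+)\le m(x).\tag{4.5}$$

*Third inequality.* By (4.1) there is $b'$ with $h(x^+,b')=f$ and $|b'-b|\le K|x^+-y|$. We claim that
$$S(x^+,a^+)-va^+\le m(x^+)+\frac\Lambda2(a^+-b')^2.\tag{4.6}$$
If $f=v$, this follows from $S\le\Phi$ and Lemma 3.1.

If $f>v$, then $x^+=l$, $v\ge0$ and $s_l\le b'$. Since $k(l,\cdot)\le0$, the function $s\mapsto S(l,s)-vs$ is nonincreasing. With $s=\min\{a^+,s_l\}$ we obtain
$$S(l,a^+)-va^+\le\Phi(l,s)-vs\le m(l)+\frac\Lambda2(s-s_l)^2\le m(l)+\frac\Lambda2(a^+-b')^2.$$
The case $f<v$ is symmetric, with $x^+=r$. This proves (4.6).

Combining (4.4)–(4.6) gives
$$S(x^+,a^+)-S(x,a)\le v(a^+-a)+\frac\Lambda2\big(|a^+-b|+K|x^+-y|\big)^2-\frac{(x^+-\bar y)^2}{2\Lambda\lambda^2}.$$
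Integrate over $\Omega$. The function $|Ax^+-Ay|+K|x^+-y|$ has norm at most $(L+K)\|x^+-y\|$, and the lemma follows. ∎

For the iterates of Algorithm 4.1 write
$$\Delta_n=x_{n-1}-x_n,\qquad e_n=\|x_{n+1}-y_n\|,\qquad\varepsilon_n=e_n+e_{n-1},\qquad\rho_n=\rho(x_n).$$
Put
$$E_n=2\Lambda\lambda^2V(x_n)+\kappa_0e_{n-1}^2,$$
where $\kappa_0=(1-q^2)/2$ for (K) and $\kappa_0=\frac12-q^2$ for (P). In both cases $0<\kappa_0\le\frac12$ and $0<\delta\le\frac14$.

**Lemma 4.2.** Assume (A1)–(A3). For $n\ge1$ the following hold.

(i) $E_{n+1}\le E_n-\delta\varepsilon_n^2$.

(ii) $\lambda\rho_n\le\|\Delta_n\|+e_{n-1}$, $\ \lambda\rho_n\le\sqrt{E_n}$, and $\|\Delta_{n+1}\|\le\frac32\sqrt{E_n/\delta}$.

(iii) There are measurable functions $\vartheta_n,\vartheta_n':\Omega\to[0,1]$ with
$$\|\Delta_{n+1}-\vartheta_n\Delta_n\|\le\varepsilon_n,\qquad\|\lambda[Fx_n]_{x_n}-\vartheta_n'\Delta_n\|\le\varepsilon_n .$$

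*Proof.* Put $\bar y_n=P_C(x_n-\lambda Fx_n)$ and $\tilde y_n=P_C(x_n-\lambda Fy_{n-1})$. One of these points is $y_n$, and $\|\bar y_n-\tilde y_n\|\le qe_{n-1}$. So both lie within $\varepsilon_n$ of $x_{n+1}$.

**(i)** Lemma 4.1 and the monotonicity of $A$ give
$$2\Lambda\lambda^2\big(V(x_{n+1})-V(x_n)\big)\le q^2e_n^2-\|x_{n+1}-\bar y_n\|^2.$$
For (K), the last norm is $e_n$. For (P), we have $e_n\le\|x_{n+1}-\bar y_n\|+qe_{n-1}$, and convexity of the square gives
$$\|x_{n+1}-\bar y_n\|^2\ge(1-q)e_n^2-q(1-q)e_{n-1}^2 .$$
In both cases $E_{n+1}\le E_n-2\delta(e_n^2+e_{n-1}^2)$, which implies (i).

**(ii)** The first bound follows from $\Delta_n/\lambda-Fy_{n-1}\in N_C(x_n)$, and the second from (4.3). For the third,
$$\|\Delta_{n+1}\|\le\|x_n-\bar y_n\|+\varepsilon_n\le\lambda\rho_n+\sqrt{E_n/\delta}\le\tfrac32\sqrt{E_n/\delta}.$$

**(iii)** The points $x_n$ and $\tilde y_n$ arise from $x_{n-1}$ by two successive projected steps along the same vector $-\lambda Fy_{n-1}$. In each coordinate, the second displacement lies between zero and the first. Thus $x_n-\tilde y_n=\vartheta_n\Delta_n$ for a suitable $\vartheta_n$, which gives the first bound.

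The vector $\lambda[Fy_{n-1}]_{x_n}$ equals $\Delta_n$ where $l<x_n<r$, and it vanishes elsewhere. The map $f\mapsto[f]_{x_n}$ is nonexpansive, so this vector is within $qe_{n-1}$ of $\lambda[Fx_n]_{x_n}$. ∎

Part (iii) takes over the role of the Minty condition. Up to square-summable errors, no coordinate can speed up or reverse direction. Motion of this kind must die out in a bounded box.

**Theorem 4.1.** Assume (A1)–(A3) with $l,r\in H$, and put $D=\|r-l\|$. Let $\{x_n\}$ be generated by either version of Algorithm 4.1.

(i) We have $\rho(x_n)=O(n^{-1/6})$, and every weak cluster point of $\{x_n\}$ lies in $VI(C,F)$. If $VI(C,F)$ is finite, then $\{x_n\}$ converges weakly to a solution.

(ii) If (A4) also holds, then
$$\rho(x_n)\le\frac{26\,\kappa D}{\lambda\sqrt{\delta n}}\qquad\text{for all }n\ge1.$$

*Proof.* For $x\in C$ and $f\in H$ put
$$\Gamma(x,f)=\sup_{z\in C}\langle f,x-z\rangle=\int_\Omega\big(\max\{f,0\}(x-l)+\max\{-f,0\}(r-x)\big).$$
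This function is nonnegative and $D$-Lipschitz in $f$. It satisfies $\Gamma(x,\vartheta f)\le\Gamma(x,f)$ whenever $0\le\vartheta\le1$ pointwise. Let $\psi_j=\Gamma(x_j,\Delta_{j+1})$. By Lemma 4.2(iii),
$$\psi_j\le\Gamma(x_j,\Delta_j)+D\varepsilon_j=\psi_{j-1}-\|\Delta_j\|^2+D\varepsilon_j .$$

Put $\omega_j=\|\Delta_j\|+e_{j-1}$. Both summands are at most $D$, so $\omega_j^2\le\|\Delta_j\|^2+3De_{j-1}$. Lemma 4.2(i) gives $\sum_{j\ge n}\varepsilon_j^2\le E_n/\delta$. Summing and using the Cauchy–Schwarz inequality, we obtain
$$\sum_{j=n+1}^{2n}\omega_j^2\le D\|\Delta_{n+1}\|+D\sum_{j=n+1}^{2n}\varepsilon_j+3D\sum_{j=n}^{2n-1}\varepsilon_j\le6D\sqrt{nE_n/\delta}.$$
Hence some $j\in(n,2n]$ satisfies
$$\omega_j^2\le6D\sqrt{E_n/(\delta n)}.\tag{4.7}$$

**(ii)** By (4.3) and Lemma 4.2(ii), $E_j\le\frac32\kappa\omega_j^2$ for every $j\ge1$. Put $R=18\kappa D/\sqrt\delta$. Since $E_n$ is nonincreasing, (4.7) gives
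$$2nE_{2n}\le R\sqrt{nE_n}.$$
Also $E_1\le6\kappa D^2\le R^2$. By induction, $nE_n\le R^2$ whenever $n$ is a power of two. Therefore $E_n\le2R^2/n$ for all $n$. The claim follows from $\lambda\rho_n\le\sqrt{E_n}$ and $18\sqrt2<26$.

**(i)** The operator $B$ is bounded on $C$. So (4.3) gives $E_j\le M\omega_j$ for some constant $M$. Now (4.7) yields
$$(2n)^{1/3}E_{2n}\le M'\big(n^{1/3}E_n\big)^{1/4}$$
for another constant $M'$. The same induction gives $E_n=O(n^{-1/3})$, and hence $\rho_n=O(n^{-1/6})$.

Suppose that $x_n\rightharpoonup x^*$ along a subsequence. Passing to a further subsequence, we may assume that $[Fx_n]_{x_n}\to0$ almost everywhere. Put $b_n=[Bx_n]_{x_n}$. For each $\epsilon>0$, the continuous functions $t\mapsto|h_i(t,\zeta_i(t)\pm\epsilon)|$ have positive minima on $[l_i,r_i]$. Since $h_i(t,\cdot)$ is monotone, it follows that $b_n\to0$ almost everywhere.

The sequence $\{b_n\}$ is bounded in $L^2$, so $|b_n|\rightharpoonup0$. For every $z\in C$,
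$$\langle Bz,x_n-z\rangle\le\langle Bx_n,x_n-z\rangle\le\langle b_n,x_n-z\rangle\le\langle|b_n|,r-l\rangle\to0.$$
By Lemma 3.2 and (4.2), $x^*\in VI(C,F)$. This set is convex, so it is a singleton if it is finite. In that case the bounded sequence $\{x_n\}$ converges weakly. ∎

**Remark 4.1.** For version (K), neither the condition $q<1$ nor the order $n^{-1/2}$ can be improved, even when $F=A$. For the order, see [13]. For the condition, let $A$ be a quarter turn of the plane and let $\lambda=1$. In a sufficiently large box, $x_{n+1}=-Ax_n$, so $\|x_n\|$ is constant.

We next prove linear convergence. The box and the solution set may now be unbounded.

**Theorem 4.2.** Assume (A1)–(A4). Suppose that $VI(C,F)\ne\emptyset$ and that, for some $\gamma>0$,
$$\operatorname{dist}(x,VI(C,F))\le\gamma\rho(x)\quad\text{for all }x\in C.\tag{4.8}$$
Then both versions of Algorithm 4.1 converge in norm, at an $R$-linear rate, to a point of $VI(C,F)$.

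*Proof.* Fix an integer $m\ge\kappa^2\gamma/\lambda$ and an index $n\ge1$ with $E_n>0$. Put
$$G=1-\frac{E_{n+m+1}}{E_n},\qquad \bar x=x_{n+m},\qquad k=\lambda[F\bar x]_{\bar x},\qquad b=\lambda[B\bar x]_{\bar x}.$$
Pointwise, $b$ is $k$ multiplied by a factor in $[1/\Lambda,1/c]$.

Let $n<j\le n+m$. Iterating Lemma 4.2(iii), we can write $k=\vartheta\Delta_j+f$ with $0\le\vartheta\le1$ and
$$\|f\|\le\sum_{t=n+1}^{n+m}\varepsilon_t\le\sqrt{mGE_n/\delta}.$$
Pointwise,
$$k\Delta_j=k^2-kf+(1-\vartheta)(\vartheta\Delta_j^2+f\Delta_j)\ge k^2-|f|\,(|k|+|\Delta_j|).$$
By Lemma 4.2(ii), $\|k\|+\|\Delta_j\|\le2\sqrt{E_n/\delta}$. Hence
$$\langle b,\Delta_j\rangle\ge\frac{\|k\|^2}\Lambda-\frac{2\sqrt{mG}}{c\,\delta}E_n.\tag{4.9}$$

Let $p$ be the solution nearest to $x_n$. Monotonicity of $B+N_C$ gives $\langle b,\bar x-p\rangle\ge0$. Therefore
$$\sum_{j=n+1}^{n+m}\langle b,\Delta_j\rangle=\langle b,x_n-\bar x\rangle\le\langle b,x_n-p\rangle\le\frac{\|k\|}c\gamma\rho_n\le\frac{\gamma E_n}{c\lambda}.$$
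Together with (4.9), this gives
$$\|k\|^2\le\frac\kappa2\Big(\frac\gamma{m\lambda}+\frac{2\sqrt{mG}}\delta\Big)E_n .$$

By (4.3), $(1-G)E_n\le E_{n+m}\le\kappa\|k\|^2+\frac12\varepsilon_{n+m}^2$. The choice of $m$ now yields
$$1-G\le\frac12+\frac{\kappa^2\sqrt{mG}}\delta+\frac G{2\delta}.$$
Since $G\le1$, it follows that $\frac12\le2\kappa^2\sqrt{mG}/\delta$. Thus
$$E_{n+m+1}\le\Big(1-\frac{\delta^2}{16\kappa^4m}\Big)E_n,$$
and this is also true when $E_n=0$. By Lemma 4.2(ii), both $\|\Delta_n\|$ and $\rho_n$ decay geometrically. Hence $\{x_n\}$ converges $R$-linearly, and its limit is a solution by (4.8). ∎

**Remark 4.2.** Under (A4), condition (4.8) holds in two basic cases.

1. If $A$ is $\mu$-strongly monotone, then so is $B$. There is a unique solution $p$, and $\mu\|x-p\|\le\|[Bx]_x\|\le\rho(x)/c$.
2. If $C$ is a bounded box in $\mathbb R^N$, $A$ is affine and $K=0$, apply Lemma 3.3 to $b=[Bx]_x$. When $\|b\|>\epsilon_0$, the distance is at most $D\|b\|/\epsilon_0$. This case includes bilinear zero-sum games on boxes with clipped gradients.

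We turn to the double inertial method of [1]. Until Theorem 4.4, $H$ is any real Hilbert space, $C$ is any nonempty closed convex set, and $F$ is any $L_F$-Lipschitz operator. We keep the inertial and relaxation conditions of [1].

- **(A5)** $0<\sigma<2\beta$ and $\bar\theta>2$, and
$$0\le\nu_n\le\nu_{n+1}\le1,\qquad 0<\alpha\le\alpha_n\le\alpha_{n+1}<\frac1{1+\bar\theta},$$
$$0\le\xi_n\le\xi_{n+1}\le\xi<\min\Big\{1-\sqrt{2/\bar\theta},\ \nu_1\Big\}.$$

---

**Algorithm 4.2** (Double inertial subgradient extragradient method [1])

**Initialization:** Choose $x_0,x_1\in H$. The steps $\lambda_n>0$ may be chosen adaptively.

**Step 1.** Compute $w_n=x_n+\nu_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\beta\lambda_nFw_n)$.

**Step 2.** Put $\eta_n=w_n-y_n-\beta\lambda_n(Fw_n-Fy_n)$ and $d_n=\langle w_n-y_n,\eta_n\rangle/\|\eta_n\|^2$, with $d_n=1$ if $\eta_n=0$. Compute
$$u_n=P_{T_n}(w_n-\sigma\lambda_nd_nFy_n),\qquad T_n=\{x:\langle w_n-\beta\lambda_nFw_n-y_n,x-y_n\rangle\le0\}.$$

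**Step 3.** Compute $v_n=x_n+\xi_n(x_n-x_{n-1})$ and $x_{n+1}=(1-\alpha_n)v_n+\alpha_nu_n$. Increase $n$ by one and return to Step 1.

---

We still write $\Delta_n=x_{n-1}-x_n$. Put
$$\theta_n=\alpha_n\nu_n+(1-\alpha_n)\xi_n,\qquad\hat x_n=\frac{x_n-\theta_nx_{n-1}}{1-\theta_n},\qquad Z_n=\|\Delta_n\|^2+\|\Delta_{n+1}\|^2+\|w_n-y_n\|^2.$$
The sequence $\theta_n$ is nondecreasing, because $\nu_n\ge\xi_n$. Also $1-\theta_n\ge(1-\alpha_n)(1-\xi_n)\ge\frac23(1-\xi)$.

The next computation follows [1, Lemma 4.2]. We retain the term that the Minty condition removes there.

**Lemma 4.3.** Assume (A5) and $\beta\lambda_nL_F\le\frac12$ for all $n$. Then $\frac29\le d_n\le2$. There are $c_0>0$, depending only on $\alpha,\xi,\bar\theta,\beta,\sigma$, and numbers $b_n\in[c_0,1/c_0]$ with the following property. The function
$$Q_n(z)=(1-\theta_n)\|\hat x_n-z\|^2+b_n\|\Delta_n\|^2$$
satisfies, for every $z\in C$,
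$$Q_{n+1}(z)\le Q_n(z)-c_0Z_n-2\alpha_n\sigma\lambda_nd_n\langle Fy_n,y_n-z\rangle.\tag{4.10}$$

*Proof.* We have $\|\eta_n-(w_n-y_n)\|\le\frac12\|w_n-y_n\|$. This gives the bounds on $d_n$, and also $d_n^2\|\eta_n\|^2\ge\frac19\|w_n-y_n\|^2$.

Put $s=\sigma/\beta\in(0,2)$. Since $z\in C\subset T_n$, the projection inequality gives
$$\|u_n-z\|^2\le\|w_n-z\|^2-\|w_n-u_n\|^2-2\sigma\lambda_nd_n\langle Fy_n,u_n-z\rangle.$$
Since $u_n\in T_n$, we have $\langle\eta_n-\beta\lambda_nFy_n,u_n-y_n\rangle\le0$. Hence
$$\begin{aligned}-2\sigma\lambda_nd_n\langle Fy_n,u_n-y_n\rangle&\le-2sd_n^2\|\eta_n\|^2+2sd_n\langle\eta_n,w_n-u_n\rangle\\&\le\|w_n-u_n\|^2-s(2-s)d_n^2\|\eta_n\|^2.\end{aligned}$$
It follows that
$$\|u_n-z\|^2\le\|w_n-z\|^2-\Pi_n,\qquad\Pi_n=\frac{s(2-s)}9\|w_n-y_n\|^2+2\sigma\lambda_nd_n\langle Fy_n,y_n-z\rangle.$$

Put $a_n=(1-\alpha_n)/\alpha_n$. We have
$$\|x_{n+1}-z\|^2=(1-\alpha_n)\|v_n-z\|^2+\alpha_n\|u_n-z\|^2-a_n\|x_{n+1}-v_n\|^2,$$
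$$\|x_{n+1}-v_n\|^2\ge(1-\xi_n)\|\Delta_{n+1}\|^2-\xi_n(1-\xi_n)\|\Delta_n\|^2.$$
Expanding $\|v_n-z\|^2$ and $\|w_n-z\|^2$, we obtain
$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1+\theta_n)\|x_n-z\|^2-\theta_n\|x_{n-1}-z\|^2\\&-a_n(1-\xi_n)\|\Delta_{n+1}\|^2+\pi_n\|\Delta_n\|^2-\alpha_n\Pi_n,\end{aligned}\tag{4.11}$$
where $\pi_n=(1-\alpha_n)\xi_n(1+\xi_n)+\alpha_n\nu_n(1+\nu_n)+a_n\xi_n(1-\xi_n)$.

Put $\epsilon=\frac12\bar\theta(1-\xi)^2-1>0$. By (A5),
$$a_n(1-\xi_n)-\pi_{n+1}\ge a_{n+1}(1-\xi_{n+1})^2-2\ge2\epsilon .$$
Choose $b_n=\pi_n+\epsilon-\theta_n/(1-\theta_n)$. Then
$$Q_n(z)=\|x_n-z\|^2-\theta_n\|x_{n-1}-z\|^2+(\pi_n+\epsilon)\|\Delta_n\|^2.$$
So (4.10) follows from (4.11) and $\theta_{n+1}\ge\theta_n$.

The numbers $b_n$ are bounded above. Since $a_n(1-\xi_n)^2\ge2$, we also have
$$\frac{\theta_n^2}{1-\theta_n}\le\frac{2\alpha_n^2\nu_n^2+2(1-\alpha_n)^2\xi_n^2}{(1-\alpha_n)(1-\xi_n)}\le\alpha_n\nu_n^2+a_n\xi_n(1-\xi_n)\le\pi_n-\theta_n.$$
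Hence $b_n\ge\epsilon$, and any sufficiently small $c_0$ works. ∎

**Theorem 4.3.** Let $F$ be $L_F$-Lipschitz, assume (A5), and suppose that the projected flow is globally exponentially stable at $p$. There are constants $\lambda_*,M_*,\gamma_*>0$, independent of the starting points, with the following property. If $0<\lambda_n\le\lambda_*$ for all $n$, then Algorithm 4.2 satisfies
$$\|x_n-p\|\le M_*\exp\Big(-\gamma_*\sum_{j=1}^{n-1}\lambda_j\Big)\big(\|x_1-p\|+\|x_1-x_0\|\big).\tag{4.12}$$
In particular, the convergence is linear if $\inf_n\lambda_n>0$.

*Proof.* The letter $M$ denotes constants that depend only on $L_F,M_0,\gamma_1$ and the constants in (A5). Take $\lambda_*$ so small that Lemma 4.3 applies. Put
$$\tau_n=\frac{\alpha_n\sigma\lambda_nd_n}{1-\theta_{n+1}},\qquad t_1=0,\qquad t_{n+1}=t_n+\tau_n,\qquad\bar\tau=\sup_n\tau_n.$$
Then $\lambda_n/M\le\tau_n\le M\lambda_n$. So we may assume that $\bar\tau\le1$, and we may make $\bar\tau$ as small as needed. We will use
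$$\|y_n-\hat x_n\|^2+\|y_n-\hat x_{n+1}\|^2\le MZ_n.$$

*Step 1: comparison with a trajectory.* Let $z$ solve (3.1) on $[t_n,t_{n+1}]$, and write $z_n=z(t_n)$. Put
$$I_n=\int_{t_n}^{t_{n+1}}\|\dot z\|,\qquad J_n=\int_{t_n}^{t_{n+1}}\|\dot z\|^2,\qquad Y_n=\max_{t_n\le t\le t_{n+1}}\|y_n-z(t)\|.$$
Then $I_n^2\le\tau_nJ_n$ and $Y_n^2\le M(Q_n(z_n)+Z_n+I_n^2)$. By (3.2),
$$-\langle Fy_n,z(t)-z_n\rangle=\int_{t_n}^t\big(\langle Fz-Fy_n,\dot z\rangle+\|\dot z\|^2\big)\le L_FY_nI_n+J_n.$$
Since $y_n\in C$, (3.1) now gives
$$\frac12\frac d{dt}\|z-y_n\|^2\le\langle Fz,y_n-z\rangle\le\langle Fy_n,y_n-z_n\rangle+L_FY_n^2+L_FY_nI_n+J_n.$$
Integrate this inequality and insert it into the identity
$$\frac{Q_{n+1}(z_{n+1})-Q_{n+1}(z_n)}{1-\theta_{n+1}}=\|z_{n+1}-y_n\|^2-\|z_n-y_n\|^2+2\langle y_n-\hat x_{n+1},z_{n+1}-z_n\rangle.$$
Then use (4.10) with $z=z_n$. The two terms containing $\langle Fy_n,y_n-z_n\rangle$ cancel, by the choice of $\tau_n$. What remains is
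$$Q_{n+1}(z_{n+1})\le Q_n(z_n)-c_0Z_n+M\sqrt{Z_n}\,I_n+M\tau_n(Y_n^2+Y_nI_n+J_n).$$
For small $\bar\tau$, Young's inequality absorbs the terms in $Z_n$ and gives
$$Q_{n+1}(z_{n+1})\le(1+M\tau_n)Q_n(z_n)+M\tau_nJ_n.\tag{4.13}$$

*Step 2: choice of the starting index.* Put $R_n=Q_n(p)$, which is comparable to $\|x_n-p\|^2+\|\Delta_n\|^2$. We have $\langle Fy_n,y_n-p\rangle\ge g_p(y_n)-L_F\|y_n-p\|^2$. For small $\bar\tau$, (4.10) therefore gives
$$R_{n+1}+\frac{c_0}2Z_n+\frac{\tau_n}Mg_p(y_n)\le(1+M\tau_n)R_n.\tag{4.14}$$

Fix $n$, and let $n'$ be the first index with $t_{n'}\ge t_n+1$. Summing (4.14) gives
$$\sum_{j=n}^{n'-1}\big(Z_j+\tau_jg_p(y_j)\big)\le MR_n .$$
The numbers $\tau_j$ in this range add up to at least one. So some $m\in[n,n')$ satisfies
$$Z_m\le M\bar\tau R_n,\qquad g_p(y_m)\le MR_n,\qquad\|y_m-p\|^2\le MR_n .$$

*Step 3: contraction.* Let $z$ be the trajectory with $z(t_m)=y_m$. Then $Q_m(z_m)\le MZ_m\le M\bar\tau R_n$. By (3.3) and exponential stability,
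$$\int_{t_m}^\infty\|\dot z\|^2\le2g_p(y_m)+L_F^2\int_{t_m}^\infty\|z-p\|^2\le MR_n .$$
Iterating (4.13), we find for $j\ge m$ that
$$R_j\le2Q_j(z_j)+2\|z_j-p\|^2\le M\big(\bar\tau e^{M(t_j-t_m)}+e^{-2\gamma_1(t_j-t_m)}\big)R_n .$$

Fix $T\ge1$ with $Me^{-2\gamma_1T}\le\frac14$. Then decrease $\lambda_*$ until $M\bar\tau e^{M(T+1)}\le\frac14$. The first index $j$ with $t_j\ge t_m+T$ satisfies $R_j\le R_n/2$ and $t_j\le t_n+T+2$.

Repeat this argument, and use (4.14) between the selected indices. We obtain $R_n\le M2^{-t_n/(T+2)}R_1$ for all $n$, which implies (4.12). ∎

**Theorem 4.4.** Assume (A1)–(A5), and let $A$ be $\mu$-strongly monotone. Then the projected flow is globally exponentially stable at the unique solution $p$. Hence Algorithm 4.2 satisfies (4.12) for all sufficiently small steps.

*Proof.* Let $x\in C$ and $\lambda L_F<1$, and let $x^+$ be the unique point with $x^+=P_C(x-\lambda Fx^+)$. Then $\lambda\rho(x^+)\le\|x^+-x\|$. Lemma 4.1 with $y=x^+$, together with (4.3), gives
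$$V(x^+)\le V(x)-\mu\lambda\rho(x^+)^2\le V(x)-\mu c\lambda V(x^+).$$
By Remark 4.2 and (4.3), $\mu c\|x-p\|\le\sqrt{2\Lambda V(x)}\le\sqrt\kappa\,\rho(x)$ on $C$. Iterate the implicit step and apply Lemma 3.4. Every trajectory then satisfies
$$\|z(t)-p\|\le\frac{\sqrt\kappa}{\mu c}\,e^{-\mu c(t-t_0)/2}\rho(z(t_0))\qquad(t\ge t_0\ge0).\tag{4.15}$$

It remains to replace the residual by the distance $R=\|z(0)-p\|$. Below, $M$ depends only on $L_F$. The first inequality in (3.3) gives $\|z(t)-p\|\le e^{L_Ft}R$ and $\int_0^1g_p(z)\le MR^2$. Choose a time in $[0,1]$ at which $g_p(z)\le MR^2$. Integrating the second inequality in (3.3) from that time gives $\int_1^2\|\dot z\|^2\le MR^2$.

Hence $\rho(z(t_0))\le\|\dot z(t_0)\|\le MR$ for some $t_0\in[1,2]$. With (4.15), this proves exponential stability. Theorem 4.3 completes the proof. ∎

**Remark 4.3.** In the notation of [1], the self-adaptive steps are bounded away from zero and are at most $(\lambda_1+\sum\zeta_n)\prod\chi_n$. Theorems 4.3 and 4.4 apply when this number is at most $\lambda_*$. We do not claim that the adaptive rule finds $\lambda_*$ by itself.

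No knowledge of $\lambda_*$ is needed if $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Applying (4.12) from a sufficiently late index then gives convergence in norm.

## 5 Illustrations and Applications

### 5.1 A problem without a Minty solution

Let $C=[-1,1]^2$, $\Lambda>1$ and $\epsilon\ge0$. Put
$$Ax=(\epsilon x_1+x_2,\ -x_1+\epsilon x_2),\qquad g_1(s)=\max\{s,\Lambda s\},\qquad g_2(s)=s.$$
Assumptions (A1)–(A4) hold with $K=0$ and $c=1$. The only solution is $0$, so it is the only candidate for a Minty solution.

Let $P$ be any symmetric positive definite matrix, and put $\phi(x)=\langle Fx,Px\rangle$. For $\epsilon=0$ we have
$$F(-1,1)=(\Lambda,1),\qquad F(-1,-1)=(-1,1),\qquad F(1,0)=(0,-1).$$
Therefore
$$2\phi(-1,1)+(\Lambda+1)\phi(-1,-1)+2(\Lambda-1)\phi(1,0)=-(\Lambda-1)\operatorname{tr}P<0.$$
For $\epsilon>0$, the left side changes by $O(\epsilon)\operatorname{tr}P$, uniformly in $P$. So for all small $\epsilon\ge0$, the Minty inequality fails in every constant metric. Since $F$ is positively homogeneous, it fails in every neighbourhood of the solution.

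For $\epsilon=0$, take $x=\frac12(-1,1/\Lambda)$, so that $Fx=\frac12(1,1)$. The weak Minty inequality at this point forces
$$\varrho\operatorname{Lip}(F)\ge\frac{\Lambda-1}2,$$
which can be arbitrarily large.

Nevertheless, Algorithm 4.1 converges linearly for every $\epsilon\ge0$, by Theorem 4.2 and Remark 4.2. For $\epsilon>0$, Algorithm 4.2 converges linearly with small constant steps.

### 5.2 The box cannot be replaced by a general convex set

Identify $\mathbb R^2$ with $\mathbb C$, and let $Gz=(\mathrm i-1)z$. On the unit disc, the only solution for $G$ is $0$.

Start the extragradient method at a point $x$ with $|x|=1$, using any $\lambda>0$. Its first step gives $y=e^{-\mathrm i\varphi}x$ with $0<\varphi<\pi/4$. Since $|1+\lambda(1-\mathrm i)e^{-\mathrm i\varphi}|>1$, the next iterate is again on the unit circle. So the method never approaches the solution.

Now let $C=\{(z,z):|z|\le1\}\subset\mathbb R^4$, and put
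$$A(z,z')=(2\mathrm iz+2z',\,-2z),\qquad F(z,z')=(2\mathrm iz+2z',\,-4z).$$
The operator $A$ is skew, and $F$ is obtained from it by doubling two real coordinates. On $C$, the mean of the two blocks of $F$ is $Gz$. Thus the extragradient method for $(C,F)$ reproduces the failing iteration above.

### 5.3 Network equilibrium flow

Suppose that route $i$ serves its own class of users and carries a flow $x_i\in[0,r_i]$. Let $\Theta$ be the link–route incidence matrix, and let $t$ be a monotone Lipschitz map of link times. The route times $Ax=\Theta^{\mathsf T}t(\Theta x)$ form a monotone operator. With nonadditive route costs [26] and elastic demand, the cost operator is
$$(Fx)_i=g_i((Ax)_i)-\pi_i(x_i).$$

Assume that each $g_i$ has slopes in $[c,\Lambda]$ with $c>0$, and that each inverse demand $\pi_i$ is nonincreasing and Lipschitz. After a translation of $A$ by a constant vector, (A1)–(A4) hold with $K=\max_i\operatorname{Lip}(\pi_i)/c$. Theorem 4.1(ii) applies, although different classes may value time in different nonlinear ways.

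### 5.4 Nash–Cournot market with limited reactions

Consider firms with finite capacities, decreasing affine inverse demand and convex quadratic costs. Their negative marginal profits form a strongly monotone affine operator $A$.

Suppose that firm $i$ reacts only to $(Ax)_i$ clipped to its own interval $[-m_i,m_i']$, where $m_i,m_i'>0$. Then (A1)–(A4) hold with $\Lambda=1$ and $K=0$. Algorithm 4.1 converges linearly to the equilibrium for $\lambda<1/L$ in version (K) and for $\lambda<1/(2L)$ in version (P), whatever the clipping levels are. Theorem 4.4 also applies.

### 5.5 Image restoration

Let $\Omega$ have finite measure, and let $C=\{0\le x\le1\}\subset L^2(\Omega)$. Let $\mathcal K$ be a bounded positive semidefinite blur, such as a Gaussian convolution. Let $g$ be an increasing bi-Lipschitz sensor response, and let $b\in L^2(\Omega)$ be the observation.

The data residual $Fx=g(\mathcal Kx)-b$ satisfies (A1)–(A4), with
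$$Ax=\mathcal Kx-g^{-1}(b),\qquad h_i(t,s)=g\big(s+g^{-1}(b_i)\big)-b_i .$$
Theorem 4.1(ii) gives the residual rate $O(n^{-1/2})$ directly in $L^2$, and the algorithm never inverts $g$.

## 6 Conclusion

On bounded boxes, the methods of Korpelevich and Popov continue to solve monotone problems after the coordinatewise distortions in (A3), although the Minty condition may be lost. Under linear growth, they keep the last-iterate rate of the monotone theory, and they converge linearly under an error bound. The double inertial method also converges linearly for small steps bounded away from zero, when linear growth holds and the underlying operator is strongly monotone.

Two questions are not settled here. The first is whether the whole sequence in Theorem 4.1 converges when the solution is not unique and no error bound holds. The second is whether Algorithm 4.2 converges when $A$ is only monotone.
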